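# Local SURE Estimates That Compete With Every Fixed Prior in the Heteroscedastic Normal Model

Claude

*Autonomous unpublished manuscript*

Xie, Kou, and Brown (2012) proved that, under moment conditions, minimizing Stein's unbiased risk estimate (SURE) selects an asymptotically best linear shrinkage rule for $p$ independent normal observations with known unequal variances. In the same model we replace their linear benchmark by the Bayes rules of all priors. We construct one estimator, by minimizing a penalized SURE in local windows, whose risk exceeds that of the Bayes rule of any fixed prior by at most an explicit remainder. The inequality holds for every $p$, every mean vector, and every variance vector. For a family of joint moment conditions on the means and variances, the remainder is of the exact minimax order, with no logarithmic loss. Under the two basic conditions of Xie, Kou, and Brown this order is $p^{-1/2}$, the same as when only normal priors are admitted. Under those conditions the estimator also comes within $O(p^{-1/2})$, in expectation, of the realized loss of the best log-concave prior and of the best monotone linear rule, both chosen in hindsight. Hindsight requires some restriction on the prior: with distinct variances, the infimum of the realized loss over all priors is zero. The constants are large, and the results are theoretical.

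KEY WORDS: Compound decision; Empirical Bayes; Heteroscedasticity; Minimax regret; Oracle inequality; Unbiased risk estimate.

## 1. INTRODUCTION

When many means are measured with unequal precision, the precision often carries information about the mean. A hierarchical model with a common prior ignores this information, so fitting its prior by likelihood may select a poor decision rule. Xie, Kou, and Brown (2012), abbreviated XKB below, proposed to minimize the unbiased risk estimate of Stein (1981) instead. Under moment conditions, they proved that this asymptotically matches the best rule derived from a normal prior. They proved the same for linear rules whose shrinkage increases with the variance. The means are fixed in their analysis and may be related to the variances in any way.

The approach has been extended to other sampling families (Xie, Kou, and Brown 2016), to regression (Kou and Yang 2015), and to panel data (Kwon 2023). Weinstein et al. (2018) allow both the location and the amount of shrinkage to vary across groups of similar variance. All these benchmarks are affine in the observations. They can be far from optimal when the means are clustered or heavy-tailed.

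Nonparametric empirical Bayes methods aim at nonlinear benchmarks. For fixed means and equal variances, Jiang and Zhang (2009) compare the rule based on the nonparametric maximum likelihood estimate (NPMLE) with the best separable rule. For equal variances and bounded iid means, the minimax regret is of order $p^{-1}(\log p/\log\log p)^2$ (Polyanskiy and Wu 2021; Chen and Wu 2026). With unequal variances, Jiang (2020) and Soloff, Guntuboyina, and Sen (2025) assume that the means are drawn from a common prior, and Chen (2026) assumes a location-scale model for the mean given the variance. Ignatiadis and Kankanala (2026, Remark 2) note the difficulty of even choosing an oracle for fixed means and unequal variances.

The closest work is that of Ghosh et al. (2025), who minimize SURE over priors on a bounded interval. For unequal variances they obtain guarantees by uniform convergence. Their fast rates cover either equal variances with iid light-tailed means, or normal working priors. They point out that their analysis gives slower rates when only finitely many moments exist. For Poisson data, Brick et al. (2026) attain the minimax rates under moment conditions by SURE, up to logarithmic factors.

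In this article we keep the fixed-mean model of XKB and use the best of *all* priors as the benchmark. Our main result, Theorem 3.2, is a finite-sample risk inequality with leading constant one and no condition on the means or the variances. It gives exact minimax rates under joint moment conditions, including those of XKB. The estimator is new, but it also has the optimality properties that XKB proved for theirs, under weaker conditions on the means and variances. Independence, normality, and known variances are assumed throughout.

Several tools are borrowed. Fitting a nonlinear rule directly by SURE appears in Barbehenn and Zhao (2022), among others. The use of convexity to produce a negative quadratic term follows Audibert (2007) and Liang, Rakhlin, and Sridharan (2015). Chen and Wu (2026) use polynomial approximation and weighted derivative inequalities in the empirical Bayes problem. Our additions are a localization in which each window pays only for its own sample size, and an argument that reduces an arbitrary prior to a bounded polynomial.

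Section 2 defines the estimator, and Section 3 gives its risk properties. Sections 4 and 5 compare it with priors and with semiparametric rules chosen in hindsight. Section 6 determines minimax rates, and Section 7 concludes. All proofs are in the Appendix.

## 2. BASIC SETUP

We observe independent variables

$$X_i\sim N(\theta_i,A_i),\qquad i=1,\dots,p, \tag{2.1}$$

where $\boldsymbol\theta\in\mathbb R^p$ is fixed and the $A_i>0$ are known. The loss is $l_p(\boldsymbol\theta,\mathbf d)=p^{-1}\sum_i(d_i-\theta_i)^2$, and the risk $R_p$ is its expectation. The letters $C$ and $c$ denote positive absolute constants unless stated otherwise. The two basic conditions of XKB are

(A) $\limsup_{p\to\infty}p^{-1}\sum_iA_i^2<\infty$,

(B) $\limsup_{p\to\infty}p^{-1}\sum_iA_i\theta_i^2<\infty$.

A probability measure $G$ on $\mathbb R$ determines a posterior and a Bayes rule,

$$\Pi_G(du\mid x,A)\propto e^{-(x-u)^2/(2A)}G(du),\qquad \delta_G(x,A)=\int u\,\Pi_G(du\mid x,A).$$

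Priors serve only to index rules, and we allow the prior to change with the variance. Let $\mathcal G_J$ consist of all $\mathbf G=(G_1,\dots,G_p)$ for which $(0,\infty)$ can be split into at most $J$ intervals so that $G_i$ depends only on the interval containing $A_i$. Put $\hat\theta_i^{\mathbf G}=\delta_{G_i}(X_i,A_i)$. The *regret* of an estimator refers to the best common prior:

$$\operatorname{Reg}_p(\boldsymbol\theta,\hat{\boldsymbol\theta})=R_p(\boldsymbol\theta,\hat{\boldsymbol\theta})-\inf_{\mathbf G\in\mathcal G_1}R_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf G}).$$

To define the estimator, we cover the data by overlapping windows. For integers $j,k$, let

$$I_{jk}=\{i:4^j\le A_i<4^{j+1},\ |2^{-j}X_i-k|<1\},\qquad N_{jk}=|I_{jk}|.$$

Within one nonempty window we drop the subscripts $j,k$ and write

$$Y_i=2^{-j}X_i-k,\qquad \vartheta_i=2^{-j}\theta_i-k,\qquad t_i=4^j/A_i,$$

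$$L=\lceil\log(1+N)\rceil,\qquad m=L^{20}.$$

Let $w_0(y)=\exp\{-1/(1-y^2)\}$ for $|y|<1$ and $w_0(y)=0$ otherwise. Set $w(y)=w_0(y)/\sum_{k\in\mathbb Z}w_0(y-k)$. The integer translates of $w$ sum to one.

Let $\mathcal P$ be the set of real polynomials $g(y,t)$ of degree at most $m$ in each variable with $|g|\le m$ on $Q=[-1,1]\times[1/4,1]$. Let $\mathcal P_J$ be the set of functions obtained by splitting the range of $t$ into at most $J$ intervals and using one member of $\mathcal P$ on each. The local loss of such a function is

$$\Lambda(g)=\sum_{i\in I}w(Y_i)\{g(Y_i,t_i)-\vartheta_i\}^2.$$

Up to a term free of $g$, it has the same expectation as

$$\mathrm{SURE}(g)=\sum_{i\in I}\Big[w(Y_i)\{g(Y_i,t_i)-Y_i\}^2+\frac2{t_i}(wg)'(Y_i,t_i)\Big],$$

where a prime denotes differentiation in $y$. Choose measurably

$$(\hat J,\hat g)\in\arg\min_{J\ge1,\ g\in\mathcal P_J}\{\mathrm{SURE}(g)+JL^{130}\}. \tag{2.2}$$

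The minimum exists because $\mathcal P$ is compact and the $t_i$ can be grouped in only finitely many ways. For each grouping, the problem is convex. The *local SURE estimator* is

$$\hat\theta_i^{\rm loc}=\sum_k w(2^{-j}X_i-k)\,2^j\{k+\hat g_{jk}(2^{-j}X_i-k,\,4^j/A_i)\}, \tag{2.3}$$

where $j$ is determined by $4^j\le A_i<4^{j+1}$. The sum runs over the one or two windows containing $i$.

## 3. RISK PROPERTIES OF THE LOCAL SURE ESTIMATOR

We begin with a single window. Criterion (2.2) nearly minimizes the realized local loss, however far the means lie from the window.

**Theorem 3.1.** *Under model (2.1), for every window and every possible nonempty index set $I$, the variable*

$$\Xi=\sup_{J\ge1}\ \sup_{g\in\mathcal P_J}\{\Lambda(\hat g)-\Lambda(g)-2JL^{130}\}_+$$

*satisfies $E(\Xi\mid I_{jk}=I)\le C$.*

The total cost of the windows depends on how the pairs $(\theta_i,A_i)$ are spread out. Define the cell counts

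$$n_{jl}=\#\{i:4^j\le A_i<4^{j+1},\ l\le2^{-j}\theta_i<l+1\},\qquad j,l\in\mathbb Z.$$

Each cell is about one standard deviation wide. Put $\bar A=p^{-1}\sum_iA_i$ and

$$K=\frac1p\sum_{j,l}4^j1\{n_{jl}>0\},\qquad \Gamma=\frac1p\sum_{j,l}4^j\log^{131}(1+n_{jl}),\qquad \Gamma^*=\frac1p\sum_{j,l}4^jn_{jl}^{2/5}.$$

Thus $K$ counts the occupied cells, weighted by variance. Our main result follows.

**Theorem 3.2.** *Under model (2.1), for all $p$, $\boldsymbol\theta$, $\mathbf A$, and $J\ge1$,*

$$R_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\rm loc})\le\inf_{\mathbf G\in\mathcal G_J}R_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf G})+CJ\,\Gamma.$$

The competing priors may depend on $\boldsymbol\theta$ and $\mathbf A$, and they need not have any moments. The logarithms in $\Gamma$ involve the cell counts rather than $p$, which is why they disappear under moment conditions.

**Proposition 3.1.** *For all $\boldsymbol\theta$ and $\mathbf A$, we have $K\le\Gamma^*$, $\Gamma\le C\Gamma^*$, and*

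$$\Gamma\le CK\log^{131}\Big(1+\frac{\bar A}K\Big),\qquad \Gamma^*\le K^{3/5}\bar A^{2/5},\qquad \Gamma^*\le\frac Cp\Big\{\sum_i(A_i^2+A_i\theta_i^2)\Big\}^{1/2}.$$

In particular, (A) and (B) imply the condition

(K) $\bar A$ is bounded and $K\to0$ as $p\to\infty$.

Condition (K) is much weaker than (A) and (B). If all $A_i\le1$, counting cells gives $K\le C(1+\max_i|\theta_i|)/p$, so means of any size $o(p)$ are allowed.

**Corollary 3.1.** *Under (K), $\limsup_p\operatorname{Reg}_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\rm loc})\le0$. Under (A) and (B), the regret is at most $O(p^{-1/2})$.*

The larger benchmark changes the limiting risk. Suppose all $A_i=1$, half of the means equal $5$, and half equal $-5$. Regressing $\theta_i$ on $X_i$ shows that no rule $(1-b)X_i+b\mu$ has limiting risk below $25/26$, even if $b$ and $\mu$ are chosen in hindsight. By Corollary 3.1 and Lemma A.5, the risk of $\hat{\boldsymbol\theta}^{\rm loc}$ is eventually below $0.001$.

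## 4. PRIORS CHOSEN FROM THE DATA

XKB compare with an oracle that minimizes the realized loss, which covers every data-driven choice of their hyperparameters. Over all priors, such an oracle is degenerate.

**Proposition 4.1.** *If the $A_i$ are distinct, then $\inf_{\mathbf G\in\mathcal G_1}l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf G})=0$ for every $\mathbf X$ and $\boldsymbol\theta$.*

The priors responsible put tiny posterior mass extremely far away. To exclude them, call $\mathbf G$ *$D$-regular at $\mathbf X$* if

$$\int\exp\Big\{\frac{|u-\hat\theta_i^{\mathbf G}|}{D\sqrt{A_i}}\Big\}\,\Pi_{G_i}(du\mid X_i,A_i)\le2,\qquad i=1,\dots,p.$$

**Theorem 4.1.** *Assume model (2.1), and let $D\ge1$ and $J\ge1$. There is a random variable $\Delta\ge0$ with $E\Delta\le CJ\exp(D^{1/4})\,\Gamma$ such that*

$$l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\rm loc})\le l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf G})+\Delta$$

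*simultaneously for all $\mathbf G\in\mathcal G_J$ that are $D$-regular at $\mathbf X$.*

**Corollary 4.1.** *(i) Let $\hat{\mathbf G}\in\mathcal G_J$ consist of log-concave priors, chosen measurably from $\mathbf X$ and $\boldsymbol\theta$. Then*

$$E\{l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\rm loc})-l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\hat{\mathbf G}})\}_+\le CJ\,\Gamma.$$

*(ii) If $p\ge2$ and $\hat{\mathbf G}\in\mathcal G_1$ is an NPMLE, the same expectation is at most $C\exp\{2(\log p)^{1/8}\}\,\Gamma$.*

Part (i) covers all normal priors, as well as Laplace, logistic, and uniform priors of any location and scale. Under (A) and (B), with $J$ fixed, the two bounds are $O(p^{-1/2})$ and $p^{-1/2+o(1)}$.

## 5. SEMIPARAMETRIC SHRINKAGE RULES

The largest class considered by XKB consists of the rules

$$\hat\theta_i^{\mathbf b,\mu}=(1-b_i)X_i+b_i\mu,\qquad b_i\in[0,1],\quad b_i\le b_{i'}\text{ whenever }A_i\le A_{i'}. \tag{5.1}$$

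The same estimator (2.3) competes with this class.

**Theorem 5.1.** *Under model (2.1), there is a random variable $\Delta^*\ge0$ with $E\Delta^*\le C\Gamma^*$ such that*

$$l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\rm loc})\le l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\mathbf b,\mu})+\Delta^*$$

*simultaneously for all $\mu\in\mathbb R$ and all $\mathbf b$ as in (5.1).*

**Corollary 5.1.** *Assume (K). For any data-dependent $(\hat{\mathbf b},\hat\mu)$ as in (5.1),*

$$E\{l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\rm loc})-l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\hat{\mathbf b},\hat\mu})\}_+\to0.$$

*Under (A) and (B), this expectation is $O(p^{-1/2})$.*

Thus $\hat{\boldsymbol\theta}^{\rm loc}$ satisfies both conclusions of XKB's Theorem 6.2. Neither their additional $(2+\delta)$th moment condition nor their restriction $|\hat\mu|\le\max_i|X_i|$ is needed. Their parametric estimators also have the form (5.1), so the comparison includes them.

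## 6. MINIMAX REGRET

We first show that the dependence on $K$ cannot be improved beyond a logarithmic factor, whatever the variances. Infima below are over all estimators, which may use $\mathbf A$ and knowledge of the parameter class.

**Theorem 6.1.** *For every variance vector $\mathbf A$ and every $\varepsilon$ with $2\max_iA_i/p\le\varepsilon\le\bar A$,*

$$\frac{\varepsilon}{64}\le\inf_{\hat{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta:\,K\le\varepsilon}\operatorname{Reg}_p(\boldsymbol\theta,\hat{\boldsymbol\theta})\le C\varepsilon\log^{131}\Big(1+\frac{\bar A}{\varepsilon}\Big).$$

*The estimator $\hat{\boldsymbol\theta}^{\rm loc}$ satisfies the upper bound.*

When $\bar A$ is bounded, uniform asymptotic optimality on these classes is therefore possible if and only if $\varepsilon\to0$.

Under moment conditions the logarithmic gap closes. Let $\Omega_p(a,r,q)$ be the set of pairs $(\boldsymbol\theta,\mathbf A)$ with

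$$\frac1p\sum_iA_i^a\le1,\qquad \frac1p\sum_iA_i^r|\theta_i|^q\le1.$$

For $a=\infty$, the first constraint means $\max_iA_i\le1$.

**Theorem 6.2.** *Let $q>0$, $0\le r\le1$, $1<a\le\infty$, and $a\ge r+q/2$. Put*

$$\gamma=\frac{(a-1)q}{a(q+1)-r-q/2}\quad(a<\infty),\qquad \gamma=\frac q{q+1}\quad(a=\infty).$$

*With constants depending only on $(a,r,q)$, for every $p$,*

$$cp^{-\gamma}\le\inf_{\hat{\boldsymbol\theta}}\sup_{\Omega_p(a,r,q)}\operatorname{Reg}_p(\boldsymbol\theta,\hat{\boldsymbol\theta})\le\sup_{\Omega_p(a,r,q)}\operatorname{Reg}_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\rm loc})\le Cp^{-\gamma}.$$

*If $a=r+q/2$, the lower bound also holds when the benchmark is restricted to normal priors.*

The estimator does not use $(a,r,q)$, so it attains all these rates at once. Table 1 gives three cases.

*Table 1. Minimax regret against all priors*

| Conditions | $(a,r,q)$ | Exact order |
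|---|---|---|
| (A) and (B) | $(2,1,2)$ | $p^{-1/2}$ |
| (A) and a second moment of the means | $(2,0,2)$ | $p^{-2/5}$ |
| Bounded variances and a $q$th moment of the means | $(\infty,0,q)$ | $p^{-q/(q+1)}$ |

In the first row, enlarging the benchmark from normal priors to all priors does not change the order of the minimax regret. The supremum here includes the variances, and the lower bound for that row uses one variance of order $\sqrt p$.

## 7. SUMMARY

For independent normal observations with known variances, the SURE principle of XKB extends from linear shrinkage to the Bayes rules of all fixed priors. One estimator obeys a risk inequality for all means and variances and is rate minimax on the moment classes of Theorem 6.2. It also retains the realized-loss guarantees of the original theory and extends them to log-concave priors.

The exponents in (2.2) were chosen to keep the proofs short, and we do not propose this calibration for data analysis. For bounded means and variances our bound is $O(p^{-1}\log^{131}p)$, whereas much smaller powers are known for iid means with equal variances. We do not claim that the power in $\Gamma$ or the exponent in $\Gamma^*$ is best possible. Finding the optimal cost of a cell, and a practical procedure that attains it, are natural next questions.

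## APPENDIX: PROOFS

### A.1 Reduction to one window

For $\mathbf d\in\mathbb R^p$, define

$$\Lambda_{jk}[\mathbf d]=\sum_{i\in I_{jk}}w(Y_i)(2^{-j}d_i-k-\vartheta_i)^2.$$

The translates of $w$ sum to one. This fact and Jensen's inequality give

$$p\,l_p(\boldsymbol\theta,\mathbf d)=\sum_{j,k}4^j\Lambda_{jk}[\mathbf d],\qquad p\,l_p(\boldsymbol\theta,\hat{\boldsymbol\theta}^{\rm loc})\le\sum_{j,k}4^j\Lambda_{jk}(\hat g_{jk}). \tag{A.1}$$

Empty windows contribute zero.

Fix a window and condition on $I_{jk}=I\ne\emptyset$. Write $E_I$ for the conditional expectation. The numbers $N$, $L$, and $m$ are now fixed, with $N+1\le e^L$. The $Y_i$, $i\in I$, are independent with densities

$$f_i(y)\propto\exp\{-t_i(y-\vartheta_i)^2/2\},\qquad |y|<1.$$

The denominator in the definition of $w$ is smooth, positive, and periodic. Hence, on $(-1,1)$,

$$w(y)\le Ce^{-1/\{2(1-|y|)\}},\qquad |w'(y)|\le\frac{Cw(y)}{(1-|y|)^2},\qquad w'(y)^2\le Cw(y). \tag{A.2}$$

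Put $T=L^4$. Call $i\in I$ *near* if $|\vartheta_i|\le T$, and *far* otherwise. Call $\{y:|y|\le1-L^{-2}\}$ the *bulk*. Outside the bulk, $w\le Ce^{-L^2/2}$.

Let $\rho_i=wf_i$. For near $i$, (A.2) gives $|(\log\rho_i)'|\le CL^4$ on $|y|\le1-L^{-2}/2$. We may therefore fix an absolute constant $c_1\in(0,1/2]$ such that, with $s=c_1L^{-4}$,

$$\rho_i(y)\le2\rho_i(\tilde y)\quad\text{for near }i,\ y\text{ in the bulk, and }|\tilde y-y|\le s. \tag{A.3}$$

Below, $L_0$ is a sufficiently large absolute constant.

**Lemma A.1.** *Let $F=\sum_{i\ \rm far}(m+|\vartheta_i|)^3\sqrt{w(Y_i)}$. Then $E_IF\le C$ and $E_I\Lambda(\hat g)\le CNm^2$.*

*Proof.* Suppose $\vartheta_i\ge4$ and put $d=\vartheta_i^{-1/2}$. On $(-1,1)$ we have $(\log f_i)'\ge\vartheta_i/8$. Thus $f_i(y)\le e^{-\sqrt{\vartheta_i}/8}f_i(y+d)$ for $-1<y<1-d$. Integrating shows that the event $Y_i\le1-d$ has conditional probability at most $e^{-\sqrt{\vartheta_i}/8}$. On its complement, (A.2) gives $w(Y_i)\le Ce^{-\sqrt{\vartheta_i}/2}$.

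The case $\vartheta_i\le-4$ is symmetric, and $w\le1$. So for every $i\in I$,

$$E_Iw(Y_i)\le Ce^{-\sqrt{|\vartheta_i|}/8}.$$

Since $\Lambda(\hat g)\le\sum_iw(Y_i)(m+|\vartheta_i|)^2$, the second claim follows. By Jensen's inequality,

$$E_IF\le CN\sup_{x>T}(m+x)^3e^{-\sqrt x/16}\le Cm^3e^{L-L^2/32}\le C.\qquad\square$$

For any $g\in\mathcal P_J$, the far indices contribute at most $F$ to $\Lambda(g)$.

*Proof of Theorem 3.1.* If $L<L_0$, use $\Xi\le\Lambda(\hat g)$ and Lemma A.1. Now assume $L\ge L_0$. With all functions evaluated at $(Y_i,t_i)$, define

$$\zeta_i(h)=(Y_i-\vartheta_i)wh-(wh)'/t_i,\qquad \|h\|^2=\sum_{i\in I}wh^2,\qquad U_i(h)=4\zeta_i(h)-wh^2.$$

Expanding the squares shows that $\Lambda(g)-\mathrm{SURE}(g)-2\sum_i\zeta_i(g)$ does not depend on $g$.

*Step 1: a deterministic inequality.* Take $g\in\mathcal P_J$. Both $h=(\hat g-g)/2$ and the midpoint $(\hat g+g)/2$ belong to $\mathcal P_{J+\hat J}$. The SURE of the midpoint is $\{\mathrm{SURE}(\hat g)+\mathrm{SURE}(g)\}/2-\|h\|^2$. Comparing $\hat g$ in (2.2) first with the midpoint and then with $g$ gives

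$$\mathrm{SURE}(\hat g)-\mathrm{SURE}(g)\le-2\|h\|^2+2JL^{130},$$

$$\mathrm{SURE}(\hat g)-\mathrm{SURE}(g)\le(J-\hat J)L^{130}.$$

Averaging these inequalities yields

$$\Lambda(\hat g)-\Lambda(g)-2JL^{130}\le\sum_iU_i(h)-\tfrac12(J+\hat J)L^{130}.$$

Consequently,

$$\Xi\le\sup_{J\ge1}\ \sup_{h\in\mathcal P_J}\Big\{\sum_iU_i(h)-\tfrac12JL^{130}\Big\}_+. \tag{A.4}$$

*Step 2: one fixed function.* We use Markov's inequality and its $L^2$ version (Hille, Szegő, and Tamarkin 1937). For a polynomial $h$ of degree at most $m$ on $[-1,1]$, they state that

$$\sup|h'|\le m^2\sup|h|,\qquad \int(h')^2\le Cm^4\int h^2.$$

The first inequality and (A.2) show that $\sum_{i\ \rm far}U_i(h)\le CF$ for all $h\in\mathcal P_J$.

Let $i$ be near, fix $h\in\mathcal P_J$, and put $\sigma_i^2=E_I(wh^2)$. As a function of $y$, $\zeta_i(h)f_i=-(whf_i)'/t_i$. Since $w(\pm1)=0$, we get $E_I\zeta_i(h)=0$ and $E_IU_i(h)=-\sigma_i^2$. We also have

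$$|U_i(h)|\le Cm^3,\qquad U_i(h)^2\le C\{m^2wh^2+w(h')^2\}.$$

Divide the bulk into intervals with lengths between $s/2$ and $s$. By (A.3), $\rho_i$ varies by at most a factor of two on each. Apply the rescaled $L^2$ inequality on each interval, and use $|h'|\le m^3$ outside the bulk. This gives

$$\int(h')^2\rho_i\le Cm^4s^{-2}\sigma_i^2+Cm^6e^{-L^2/2}.$$

Hence $E_IU_i(h)^2\le CL^{88}\sigma_i^2+CL^{120}e^{-L^2/2}$.

Take $\tau=cL^{-88}$ with $c$ small, so that $\tau|U_i(h)|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E_Ie^{\tau U_i(h)}\le1-\tau\sigma_i^2+\tau^2E_IU_i(h)^2\le1+e^{-L}.$$

By independence,

$$E_I\exp\Big\{\tau\sum_{i\ \rm near}U_i(h)\Big\}\le e. \tag{A.5}$$

*Step 3: all functions.* The set $\mathcal P$ is a ball of radius $m$ for the supremum norm, in dimension $(m+1)^2$. It therefore contains an $e^{-2L}$-net of size at most $(1+2me^{2L})^{(m+1)^2}\le\exp(CL^{41})$. By Markov's inequality, replacing each piece of $h$ by a nearest net point changes $\sum_{i\ \rm near}U_i(h)$ by at most $CNm^2e^{-2L}\le C$.

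Partitions into at most $J$ intervals group the $t_i$ in at most $(N+1)^J$ ways. So at most $\exp(CJL^{41})$ functions need to be considered for each $J$. Using $x_+\le e^{\tau x}/\tau$, (A.4), and (A.5), we obtain

$$E_I\Xi\le C+CE_IF+\frac e\tau\sum_{J\ge1}\exp(CJL^{41}-cJL^{42})\le C.\qquad\square$$

### A.2 Replacing a Bayes rule by a polynomial

The map $u\mapsto2^{-j}u-k$ carries Bayes rules to Bayes rules, so we work with priors $G$ in local coordinates. Write

$$\Pi_{y,t}(du)\propto e^{t(yu-u^2/2)}G(du),\qquad \delta(y,t)=\int u\,\Pi_{y,t}(du).$$

**Lemma A.2.** *Let $L\ge L_0$. For every $G$ there is $g_G\in\mathcal P$, with $|g_G|\le3T$ on $Q$, that has the following property. If $(y,t)\in Q$ and*

$$\int e^{z|u|}\,\Pi_{y,t}(du)\le2e^{10zT}\quad\text{for some }z\ge s/4, \tag{A.6}$$

*then $\{g_G(y,t)-\vartheta\}^2\le\{\delta(y,t)-\vartheta\}^2+e^{-L}$ for all $|\vartheta|\le T$.*

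*Proof.* Put $H=L^6$. Under (A.6), $\Pi_{y,t}(|u|>v)\le2e^{-z(v-10T)}$. Therefore

$$\int_{|u|>H}|u|\,\Pi_{y,t}(du)\le2(H+1/z)e^{-z(H-10T)}\le e^{-2L}. \tag{A.7}$$

If $G([-H,H])=0$, no point satisfies (A.6), and we take $g_G=0$. Otherwise let $\delta_H$ be the Bayes rule of $G$ conditioned on $[-H,H]$. Then

$$\delta-\delta_H=\int_{|u|>H}(u-\delta_H)\,d\Pi_{y,t},\qquad |\delta_H|\le H.$$

So (A.7) gives $|\delta-\delta_H|\le2e^{-2L}$ wherever (A.6) holds.

We next extend $\delta_H$ to complex arguments. Put $\eta=1/(32H^3)$. Let $(y,t)$ be any point of $Q$, and let $\tilde y,\tilde t\in\mathbb C$ lie within $\eta$ of $y$ and $t$. For $|u|\le H$, the exponent $t(yu-u^2/2)$ changes by an amount $\omega(u)$ with $|\omega(u)|\le4\eta H^2=1/(8H)$. Thus $|e^{\omega(u)}-1|\le1/(4H)$. With $E_*$ denoting the truncated posterior at $(y,t)$, we get $|E_*e^\omega|\ge3/4$ and

$$|\delta_H(\tilde y,\tilde t)-\delta_H(y,t)|=\frac{|E_*[\{u-\delta_H(y,t)\}(e^\omega-1)]|}{|E_*e^\omega|}\le\frac23.$$

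So $\delta_H$ is holomorphic on this neighborhood of $Q$, and its imaginary part is at most one in absolute value.

Let $\varphi$ be the standard normal density, and define the entire function

$$\psi(x)=\int\max\{-2T,\min(v,2T)\}\,\varphi(x-v)\,dv.$$

It satisfies $|\psi(x)|\le2Te^{(\operatorname{Im}x)^2/2}$ and is 1-Lipschitz on $\mathbb R$. For real $|\vartheta|\le T$,

$$|\psi(\vartheta)-\vartheta|\le\int(|v|-T)_+\varphi(v)\,dv\le e^{-2L}.$$

The function $\psi\circ\delta_H$ is holomorphic and bounded by $4T$ on the neighborhood above. That neighborhood contains the product of the Bernstein ellipses of parameter $1+\eta$ for the two sides of $Q$. A function that is analytic and bounded by $M$ in such an ellipse has $n$th Chebyshev coefficient at most $2M(1+\eta)^{-n}$ in absolute value (Trefethen 2013, Theorem 8.1).

Apply this bound in each variable, and let $g_G$ be the Chebyshev series of $\psi\circ\delta_H$ truncated at degree $m$ in each variable. Since $m\eta=L^2/32$,

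$$\sup_Q|g_G-\psi\circ\delta_H|\le CT\eta^{-2}(1+\eta)^{-m}\le e^{-2L}.$$

In particular, $|g_G|\le3T\le m$ on $Q$.

Where (A.6) holds, these bounds give $|g_G-\vartheta|\le|\delta-\vartheta|+4e^{-2L}$. Since $|g_G-\vartheta|\le4T$, it follows that

$$(g_G-\vartheta)^2-(\delta-\vartheta)^2\le32Te^{-2L}\le e^{-L}.\qquad\square$$

An arbitrary prior may violate (A.6) on a large set. The next lemma shows that it gains essentially nothing in risk by doing so.

**Lemma A.3.** *Let $L\ge L_0$. For every $G$ and every near $i$,*

$$E_I\big[w(Y_i)\{g_G(Y_i,t_i)-\vartheta_i\}^2\big]\le E_I\big[w(Y_i)\{\delta(Y_i,t_i)-\vartheta_i\}^2\big]+2e^{-L}.$$

*Proof.* Suppress the argument $t=t_i$. Let $\nu(dy)=\rho_i(y)\,dy$, a measure of mass at most one. We must bound the $\nu$-integral of

$$V(y)=\{g_G(y)-\vartheta_i\}^2-\{\delta(y)-\vartheta_i\}^2.$$

Everywhere on $(-1,1)$, $V\le16T^2$. Split $(-1,1)$ into four sets.

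Let $B_1=\{y\in(-1,1):|\delta(y)|>10T\}$. On $B_1$ we have $V\le16T^2-81T^2=-65T^2$.

Let $B_2$ consist of the bulk points outside $B_1$ for which $y-s$ or $y+s$ lies in $B_1$. Applying (A.3) to each of the two translations gives $\nu(B_2)\le4\nu(B_1)$. Hence

$$\int_{B_1\cup B_2}V\,d\nu\le(-65+64)T^2\nu(B_1)\le0.$$

Let $B_3$ consist of the remaining bulk points. The derivative of $\delta$ is $t$ times the posterior variance, so $\delta$ is nondecreasing. For $y\in B_3$ it follows that $|\delta|\le10T$ on $[y-s,y+s]$. The logarithmic derivative in $y$ of the normalizing constant of $\Pi_{y,t}$ is $t\delta(y)$. Therefore

$$\int e^{\pm tsu}\,\Pi_{y,t}(du)=\exp\Big\{t\int_y^{y\pm s}\delta(v)\,dv\Big\}\le e^{10tsT}.$$

Thus (A.6) holds with $z=ts$, and $V\le e^{-L}$ on $B_3$.

The fourth set lies outside the bulk and contributes at most $CT^2e^{-L^2/2}\le e^{-L}$. $\square$

### A.3 The oracle inequalities

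For $\kappa\in\{130,131\}$, put $\chi_\kappa(x)=\log^\kappa(e^\kappa+x)-\kappa^\kappa$. This function is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. It is at most $Cx$. For $x\ge1$ it lies between constant multiples of $\log^\kappa(1+x)$.

**Lemma A.4.** *We have*

$$\sum_{j,k}4^jE\log^{130}(1+N_{jk})\le Cp\,\Gamma,\qquad \sum_{j,k}4^jEN_{jk}^{2/5}\le Cp\,\Gamma^*.$$

*Proof.* By the normal tail bound, an index in cell $(j,l)$ belongs to $I_{jk}$ with probability at most $Ce^{-|k-l|}$. Let $\chi$ be either $\chi_{130}$ or $x\mapsto x^{2/5}$. Subadditivity and Jensen's inequality give

$$\sum_kE\chi(N_{jk})\le\sum_l\sum_k\chi(Cn_{jl}e^{-|k-l|}).$$

For the power function, the inner sum is at most $Cn_{jl}^{2/5}$. For $\chi_{130}$ and $n_{jl}\ge1$, the terms with $|k-l|\le\log n_{jl}$ total at most $C\log^{131}(1+n_{jl})$. The other terms total at most $C$, because $\chi_{130}(x)\le Cx$. $\square$

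*Proof of Theorem 3.2.* Fix $\mathbf G\in\mathcal G_J$ and a window with $L\ge L_0$. On each variance interval, use the polynomial of Lemma A.2 for the corresponding prior. This defines $g\in\mathcal P_J$, which is nonrandom given $I$. Lemmas A.1 and A.3 give

$$E_I\Lambda(g)\le E_I\Lambda[\hat{\boldsymbol\theta}^{\mathbf G}]+2Ne^{-L}+C.$$

By Theorem 3.1,

$$E_I\Lambda(\hat g)\le E_I\Lambda[\hat{\boldsymbol\theta}^{\mathbf G}]+CJ\log^{130}(1+N).$$

For $L<L_0$ the same inequality follows from Lemma A.1. Average over $I$, sum over windows using (A.1), and apply Lemma A.4. $\square$

*Proof of Proposition 3.1.* The first two inequalities hold term by term. Give each occupied cell the weight $4^j/(pK)$. These weights sum to one, and the weighted mean of the $n_{jl}$ lies between $1$ and $\bar A/K$. Jensen's inequality yields

$$\Gamma\le CK\chi_{131}(\bar A/K),\qquad \Gamma^*\le K(\bar A/K)^{2/5}. \tag{A.8}$$

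For the last inequality, put $S^2=\sum_i(A_i^2+A_i\theta_i^2)$. For each $j$ we have $\sum_ln_{jl}(1+|l|)^2\le C16^{-j}S^2$. By Hölder's inequality,

$$\sum_ln_{jl}^{2/5}\le(C16^{-j}S^2)^{2/5}\Big\{\sum_l(1+|l|)^{-4/3}\Big\}^{3/5}\le C(16^{-j}S^2)^{2/5}.$$

Occupied cells have $4^j\le S$. Thus $p\,\Gamma^*\le CS^{4/5}\sum_{4^j\le S}4^{j/5}\le CS$. $\square$

*Proof of Corollary 3.1.* Combine Theorem 3.2 with Proposition 3.1. $\square$

*Proof of Proposition 4.1.* Order the indices so that $A_1<\dots<A_p$. Normalizing a prior does not affect its rule, so we may use finite measures. A point mass at $\theta_1$ fits the first coordinate.

Suppose a finitely supported $G$ has been constructed for the first $n-1$ coordinates. Put

$$d=\theta_n-\delta_G(X_n,A_n),\qquad f=\int e^{-(X_n-u)^2/(2A_n)}G(du).$$

If $d\ne0$, add an atom at a point $M$ with the sign of $d$, of mass $(d/M)f\,e^{(X_n-M)^2/(2A_n)}$. The rule at coordinate $n$ becomes $\theta_n/(1+d/M)$, which tends to $\theta_n$ as $|M|\to\infty$.

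For $i<n$, the atom's contributions to the numerator and denominator of the rule tend to zero, because $A_i<A_n$. So coordinate $n$ can be fitted arbitrarily well while the earlier coordinates change arbitrarily little. Induction completes the proof. $\square$

*Proof of Theorem 4.1.* Consider a window with $L\ge\max(L_0,D^{1/4})$. Given a $D$-regular $\mathbf G$, form $g\in\mathcal P_J$ as in the proof of Theorem 3.2. Let $i$ be near, and let $\delta$ be its posterior mean in local coordinates.

If $|\delta|>10T$, then $|g(Y_i,t_i)-\vartheta_i|\le4T\le|\delta-\vartheta_i|$. If $|\delta|\le10T$, regularity gives (A.6) with $z=1/(2D)\ge s/4$, so Lemma A.2 applies. Hence $\Lambda(g)\le\Lambda[\hat{\boldsymbol\theta}^{\mathbf G}]+1+F$, and

$$\Lambda(\hat g)-\Lambda[\hat{\boldsymbol\theta}^{\mathbf G}]\le1+F+\Xi+2JL^{130}.$$

In every other nonempty window, bound this difference by $\Lambda(\hat g)$. There $N\le C\exp(D^{1/4})$, so Lemma A.1 gives $E_I\Lambda(\hat g)\le C\exp(D^{1/4})L^{40}$.

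Neither bound depends on $\mathbf G$. Let $\Delta$ be their sum over windows with weights $4^j/p$. The result follows from (A.1), Theorem 3.1, and Lemmas A.1 and A.4. $\square$

*Proof of Corollary 4.1.* (i) A point mass is trivially 2-regular. For any other log-concave prior, the posterior and all its exponential tilts have densities $e^{-W(u)}$ with $W(u)-u^2/(2A)$ convex. Such a density has variance at most $A$ (Brascamp and Lieb 1976). The posterior cumulant generating function therefore has second derivative at most $A$, so

$$\int e^{|u-\delta_G|/\sqrt A}\,d\Pi_G\le2e^{1/2}<4.$$

By Jensen's inequality, the prior is 2-regular. Apply Theorem 4.1.

(ii) Let $\hat G$ be an NPMLE and put $\hat f_i=\int e^{-(X_i-u)^2/(2A_i)}\hat G(du)$. We use the usual likelihood lower bound, as in Jiang and Zhang (2009). The derivative of the log-likelihood toward a point mass at $X_i$ is nonpositive and is at least $1/\hat f_i-p$. Hence $\hat f_i\ge1/p$.

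Let $E_*$ denote the $i$th posterior, and put $V=|u-X_i|/\sqrt{A_i}$ and $z=\sqrt{2\log p}$. Then $E_*e^{V^2/2}=1/\hat f_i\le p$. Since $zV\le(V^2+z^2)/2$, we get $E_*e^{zV}\le p^2$. Also, $|u-\hat\theta_i^{\hat{\mathbf G}}|/\sqrt{A_i}\le V+E_*V$, so

$$E_*\exp\{z|u-\hat\theta_i^{\hat{\mathbf G}}|/\sqrt{A_i}\}\le p^4.$$

Jensen's inequality with the power $\log2/(4\log p)$ shows that $\hat G$ is $5\sqrt{\log p}$-regular. Apply Theorem 4.1. $\square$

*Proof of Theorem 5.1.* Take a window with $L\ge L_0$. In local coordinates, rule (5.1) is $\alpha_iY_i+b_i(2^{-j}\mu-k)$, where $\alpha_i=1-b_i$. Let $\beta_i$ be the projection of the intercept onto $[-T-1,T+1]$. For near $i$, this interval contains $\vartheta_i-\alpha_iY_i$, so the projection does not increase the error. Both $\alpha_i$ and $\beta_i$ are monotone functions of $t_i$.

We now round at random, in the manner of Maurey (see Pisier 1981). Let $n=\lceil N^{1/3}\rceil$, let $U$ be uniform on $[0,1)$, and set

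$$\tilde\alpha_i=\lfloor n\alpha_i+U\rfloor/n,\qquad \tilde\beta_i=\lfloor n\beta_i+U\rfloor/n.$$

These sequences are monotone, and together they change value at most $CnT$ times. Since $|\tilde\alpha_iy+\tilde\beta_i|\le T+2\le m$ for $|y|\le1$, they define a member of $\mathcal P_J$ with $J\le CnT$.

For fixed data, each rounded fitted value has mean $\alpha_iY_i+\beta_i$ and differs from it by at most $2/n$. Some value of $U$ therefore increases the loss over near indices by at most $4N/n^2$. It follows that

$$\Lambda(\hat g)-\Lambda[\hat{\boldsymbol\theta}^{\mathbf b,\mu}]\le F+\Xi+CN^{1/3}L^{134}\le F+\Xi+CN^{2/5}.$$

For $L<L_0$, bound the difference by $\Lambda(\hat g)$. Let $\Delta^*$ be the sum of these bounds with weights $4^j/p$. Apply (A.1), Theorem 3.1, and Lemmas A.1 and A.4. $\square$

*Proof of Corollary 5.1.* Combine Theorem 5.1 with Proposition 3.1. $\square$

### A.4 Minimax rates

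The lower bounds use Assouad's hypercube method with well-separated clusters. Shen and Wu (2026) use a construction of this kind in the Poisson problem.

**Lemma A.5.** *(i) Let $S_1,\dots,S_n$ be disjoint index sets. Suppose $\theta_i=z_k+\xi_kd_k$ for $i\in S_k$, where $\xi_k\in\{0,1\}$ and $d_k^2\sum_{i\in S_k}A_i^{-1}\le1$. Hold all other means fixed. Then every estimator has $pR_p\ge\sum_k|S_k|d_k^2/16$ for some $\boldsymbol\xi$.*

*(ii) If $G$ is uniform on a finite set $\mathcal U$ containing $\theta_i$, then*

$$E\{\delta_G(X_i,A_i)-\theta_i\}^2\le\sum_{u\in\mathcal U}(u-\theta_i)^2e^{-(u-\theta_i)^2/(8A_i)}.$$

*Proof.* (i) Let $\boldsymbol\xi$ be uniform on $\{0,1\}^n$. Given the other bits, the two laws for $\xi_k=0$ and $\xi_k=1$ are normal with Mahalanobis distance at most one. Every test between them has average error at least $\Phi(-1/2)>1/4$, where $\Phi$ is the standard normal distribution function. If the candidate value nearest to $\hat\theta_i$ is the wrong one, the squared error is at least $d_k^2/4$. Sum over coordinates.

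(ii) By Jensen's inequality, the squared error is at most $\sum_u(u-\theta_i)^2\Pi_G(\{u\}\mid X_i,A_i)$. The posterior mass of $u$ is at most one, and at most the likelihood ratio of $u$ to $\theta_i$. It is therefore at most the square root of that ratio, whose expectation is $e^{-(u-\theta_i)^2/(8A_i)}$. $\square$

*Proof of Theorem 6.1.* By concavity, $x\chi_{131}(\bar A/x)$ is nondecreasing in $x$. The upper bound follows from Theorem 3.2 and (A.8).

For the lower bound, start with one group for each nonempty band $\{i:4^j\le A_i<4^{j+1}\}$. Give every group in band $j$ the weight $4^j$. The initial total weight is at most $(4/3)\max_iA_i\le p\varepsilon$. Splitting a group in two raises the total by at most $p\varepsilon/2$. Splitting into singletons gives a total of at least $p\bar A/4\ge p\varepsilon/4$. So some grouping $S_1,\dots,S_n$ has total weight in $[p\varepsilon/4,p\varepsilon]$.

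Apply Lemma A.5(i) with $d_k=2^j/\sqrt{|S_k|}$ for a group in band $j$. Each group occupies one cell, so $K\le\varepsilon$ for every $\boldsymbol\xi$. Every estimator has risk at least $\varepsilon/64$ for some $\boldsymbol\xi$. By Lemma A.5(ii), the risk for the uniform prior on the group means tends to zero, uniformly in $\boldsymbol\xi$, as the $z_k$ move apart. $\square$

*Proof of Theorem 6.2.* Constants may now depend on $(a,r,q)$. Put $\beta=r+q/2$, so that $\beta\le a$ and $\beta<q+1$. Define

$$v_0=p^{q/\{a(q+1)-\beta\}},\qquad n_0=pv_0^{-a}\qquad\text{if }a<\infty,$$

and $v_0=1$, $n_0=p^{1/(q+1)}$ if $a=\infty$. In both cases,

$$1\le n_0\le p,\qquad n_0^{q+1}v_0^\beta=p,\qquad n_0v_0=p^{1-\gamma}. \tag{A.9}$$

*Upper bound.* By Theorem 3.2, it suffices to show $p\,\Gamma\le Cn_0v_0$. Write $v=4^j$. For $a<\infty$, band $j$ contains at most $pv^{-a}$ indices. The cells with $l\in\{-1,0\}$ therefore contribute at most

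$$2\sum_{j:\,v\le p^{1/a}}v\log^{131}(1+pv^{-a})\le Cp^{1/a}=Cn_0^{1/a}v_0\le Cn_0v_0.$$

For $a=\infty$, they contribute at most $C\log^{131}(1+p)\le Cn_0$.

From now on, sums over $l$ omit $-1$ and $0$. In the remaining cells $|\theta_i|\ge2^j|l|/2$, so

$$\sum_ln_{jl}|l|^q\le M:=2^qpv^{-\beta}.$$

Let $B=M^{1/(q+1)}$. The cells with $|l|>B$ contain at most $M/B^q=B$ indices in total. For the others, Hölder's inequality gives

$$\sum_{|l|\le B}n_{jl}^{1/(q+2)}\le M^{1/(q+2)}\Big(\sum_{1\le|l|\le B}|l|^{-q/(q+1)}\Big)^{(q+1)/(q+2)}\le CB.$$

For integers $n\ge0$, we have $\log^{131}(1+n)\le Cn^{1/(q+2)}\le Cn$. Hence

$$\sum_l\log^{131}(1+n_{jl})\le C(pv^{-\beta})^{1/(q+1)}.$$

Use this bound for $v\le v_0$. Since $\beta<q+1$, the sum over these bands, with weights $v$, is geometric and is at most $Cv_0(pv_0^{-\beta})^{1/(q+1)}=Cn_0v_0$. Bands with $v>v_0$ are occupied only when $a<\infty$. They contribute at most $C\sum_{j:\,v>v_0}pv^{1-a}\le Cn_0v_0$.

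*Lower bound.* Let $n=\lfloor n_0\rfloor$ and $\sigma^2=c_0v_0$, where $0<c_0\le1/2$ and $11^qc_0^\beta\le1$. Set

$$A_i=\sigma^2,\quad\theta_i=\sigma(10i+\xi_i)\quad(i\le n),\qquad A_i=\eta,\quad\theta_i=0\quad(i>n),$$

with $\xi_i\in\{0,1\}$. By (A.9) and the definition of $n_0$, these pairs belong to $\Omega_p(a,r,q)$ for all small $\eta>0$. Lemma A.5(i) shows that every estimator has total risk at least $n\sigma^2/16$ for some $\boldsymbol\xi$.

Take $G$ uniform on $\{0,\theta_1,\dots,\theta_n\}$. Its atoms are at least $9\sigma$ apart. By Lemma A.5(ii), its risk in each coordinate $i\le n$ is at most

$$2\sigma^2\sum_{l\ge1}(9l)^2e^{-(9l)^2/8}\le\sigma^2/100.$$

Its total risk in the other coordinates tends to zero as $\eta\to0$, uniformly in $\boldsymbol\xi$. For small $\eta$, the worst-case regret is therefore at least $n\sigma^2/(32p)\ge cp^{-\gamma}$.

Finally, if $a=\beta$, then $n=1$. Use instead the normal prior with mean $\theta_1$ and variance $\lambda=\sqrt\eta$. Its risk in coordinate $i$ is

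$$\frac{A_i\{A_i(\theta_i-\theta_1)^2+\lambda^2\}}{(A_i+\lambda)^2},$$

which tends to zero for every $i$ as $\eta\to0$. The same lower bound follows. $\square$
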